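# Exact Higher-Order Symbolic Execution of Read/Write Modules in Concurrent Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Tobin-Hochstadt and Van Horn proved that symbolic execution with a demonic context, *havoc*, predicts all the blame that pure opaque modules can bring on a pure module. We strengthen this guarantee for *read/write modules*. Their mutable state is a fixed set of module-level variables, which may hold closures and are accessed by ordinary reads and writes under sequential consistency.

We combine havoc with a store that only accumulates values and a record of the order in which variables are first written. With first-order data treated exactly, this semantics reports blame if and only if some context with threads, higher-order state and continuations can cause it. For modules that are simply typed over the booleans, the question is decidable. Recursion is unrestricted, as are the orders of the interface and of the stored values. The same question is undecidable if contexts must be sequential, or if the module has an atomic swap.

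## 1. Concurrent contexts as the meaning of havoc

A library is verified before its clients are written, so the verifier needs a stand-in for them. Tobin-Hochstadt and Van Horn [1] supply one for higher-order contracts [2]. An unknown function either returns an unknown value or hands its argument to havoc, which keeps applying it to unknown values. Their main theorem is soundness, and its central consequence (Corollary 1 of [1]) is that a module that is never blamed symbolically is blamed by no instantiation of the opaque modules. The language is pure, and the analysis is made to terminate by further approximation.

Later work adds relatively complete counterexamples for pure programs [3, 4], soundness for sequential state [5], and a sound and complete semantics for sequential libraries with global higher-order variables [6]. These results do not cover threads, and they obtain termination only by approximating or bounding the search. For sequential libraries this is unavoidable, since two variables holding closures can simulate a counter machine.

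We show that soundness, completeness and termination are compatible once the context may use threads. We consider *read/write modules*, whose only state consists of module-level variables with ordinary, sequentially consistent reads and writes. A concurrent context can run many copies of a call and suspend each just before a write. It can therefore restore any value that has ever been written, so a store that accumulates values loses no precision.

The accumulated store may still contain infinitely many closures, and these may write further closures when called. Our main technical result is that reachability is nevertheless decidable for simply typed modules over the booleans.

```
(module filters
  (provide [add!  ((bool? -> bool?) -> bool?)]
           [check (bool? -> λx.(λ (y) (or x (not y))))])
  (define current (λ (x) x))
  (define (add! f)
    (let ([old current])
      (set! current (λ (x) (set! current old)
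                           (and (f x) (old x))))
      #t))
  (define (check x) (current x)))
```
**Figure 1.** A stack of self-removing filters.

In Figure 1, `check` promises never to accept `#f`. It keeps this promise under every schedule, because no closure stored in `current` accepts `#f`. Now suppose that `add!` executed `(set! current f)` just before its present assignment. No sequential client could notice, but a second thread could call `check` between the two assignments and have the module blamed. Both versions lie in our decidable class.

We first fix the language (§2). We then give the symbolic semantics and show that it is exact (§3), and derive the decision procedure and its limits (§4). Related work follows (§5). Full proofs are in Appendix A.

**Contributions.**

1. For read/write modules, typed or untyped, we give a symbolic semantics that is sound and complete for blame in concurrent contexts (Theorem 1). It enumerates first-order data instead of abstracting them.
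2. We prove reachability decidable for simply typed recursive programs that can be rerun freely and exchange terms through accumulating channels of arbitrary type (Theorem 2).
3. We conclude that blame in concurrent contexts is decidable for read/write modules that are simply typed over the booleans (Theorem 3).

## 2. Modules, contracts and contexts

We extend the functional core of [1]. Every abstraction and every computational construct is either *known*, belonging to the module, or *unknown*, belonging to the context.

```
V, W ::= x | b | ⟨V,V⟩ | λ_f x.E | cont 𝓔 | •
E    ::= V | E E | if E E E | op(E,…,E) | fork E | halt
       | blame | !g | g := E                          (known only)
       | new ℓ = E in E | !ℓ | swap ℓ E | callcc E    (unknown only)
```

The constants $b$ are tt, ff, empty and the natural numbers. In $\lambda_f x.E$, the variable $f$ names the function itself. Continuations arise only at run time, and the unknown procedure $\bullet$ only in symbolic execution. We write $E;E'$ for $(\lambda\_.E')\,E$.

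Abstractions, continuations and $\bullet$ are *procedures*. The set $\mathrm{procs}(V)$ contains the procedures obtained from $V$ by zero or more projections. Replacing them by $\bullet$ gives the *skeleton* $\mathrm{sk}(V)$. We let $U$ range over skeletons:
$$U ::= b \mid \langle U,U\rangle \mid \bullet .$$
The primitives are cons, car, cdr, and partial functions from skeletons to constants, including arithmetic and the type predicates. Thus procedures cannot be compared for identity.

### 2.1 Reductions

Evaluation is call-by-value and left-to-right, with evaluation contexts $\mathcal E$. A configuration consists of a pool of threads and the contents of the module's variables $g$ and the context's cells $\ell$. A step picks any thread and contracts its redex.

- `fork E` returns tt and adds the thread $E;\mathsf{halt}$.
- `g := V` stores $V$ and returns tt. The operations `!g` and `!ℓ` read.
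- `new` allocates a fresh cell. `swap ℓ V` atomically stores $V$ and returns the old contents.
- $\mathcal E[\mathsf{callcc}\ W]$ steps to $\mathcal E[W\,(\mathsf{cont}\ \mathcal E)]$, and $\mathcal E'[(\mathsf{cont}\ \mathcal E)\,V]$ steps to $\mathcal E[V]$.
- An undefined primitive operation, or an application of a non-procedure, steps to blame in known code and to halt in unknown code.
- A thread at halt or blame takes no step.

A *read/write module* is a closed value $M$ together with variables $g_1,\dots,g_k$ and closed initial values $V_g$, all written in known code. A *context* is a closed term $C$ written in unknown code. We say that $C$ *blames* $M$ if some execution from the single thread $C\,M$ produces a thread $\mathcal E[\mathsf{blame}]$.

### 2.2 Contracts

Contract monitors are known code. Fix the party whose blame is in question. Write $\mathsf{fail}^p$ for blame if $p$ is that party, and for halt otherwise. The monitoring rules of [1] then become definitions:

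```
mon^{p,q}(flat(E), V)  = if (E V) V fail^p
mon^{p,q}(D ↦ λx.D′, V) = if (proc? V)
                            (λx. mon^{p,q}(D′, V mon^{q,p}(D, x)))
                            fail^p
```

Pair, conjunctive, disjunctive and recursive contracts expand in the same way. Predicates may use the module's variables. Primitive errors of other parties are turned into halt by explicit tests.

We read the concrete modules of a program of [1] as one module, with $k=0$, that takes the opaque modules as an argument. An instantiation of the opaque modules, together with the main expression, is then a context. Its references back to the concrete modules go through cells.

### 2.3 Types

The language can be read as untyped, like Core Racket, or as simply typed, like Contract PCF. In the typed reading, types are built from base types by $\times$ and $\to$. Each variable and each $\bullet$ carries a type, and contexts and skeletons must be well typed. Section 3 holds in both readings, with the same proofs.

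A typed module is *finitary* if its only base type is the type $\mathsf B$ of booleans and its only primitives are cons, car and cdr.

## 3. Symbolic execution with an accumulating store

A symbolic state has no thread pool and no record of escaped values. It is a pair $(i,E)$ of a *phase* $i\in\{0,\dots,k\}$ and a closed term of known code, which may contain $\bullet$.

### 3.1 Calling unknown procedures

The following rules leave the phase unchanged.

| Rule | Step | Condition |
|---|---|---|
| Pure | $E\mapsto E'$ | a β, conditional, primitive or error step |
| Return | $\mathcal E[\bullet\,V]\mapsto\mathcal E[U]$ | |
| Escape | $\mathcal E[\bullet\,V]\mapsto V$ | |
| Havoc | $V\mapsto W\,U$ | $W\in\mathrm{procs}(V)$ |
| Fork | $\mathcal E[\mathsf{fork}\ E]\mapsto\mathcal E[\mathsf{tt}]$ and $\mathcal E[\mathsf{fork}\ E]\mapsto E;\mathsf{halt}$ | |

Return, Escape and Havoc are the treatment of unknown functions in [1]. The difference is that $U$ ranges over all first-order data, where [1] uses an abstract value.

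### 3.2 Reading and writing

The context can restore written values, but it cannot in general restore initial ones. Phases record this distinction. A *write order* is a bijection $\pi$ from the variables to $\{1,\dots,k\}$. In phase $i$, the variables with $\pi(g)>i$ are still untouched.

| Rule | Step | Condition |
|---|---|---|
| Tick | $(i,E)\mapsto(i+1,E)$ | $i<k$ |
| Write | $(i,\mathcal E[g:=V])\mapsto(i,\mathcal E[\mathsf{tt}])$ | $\pi(g)\le i$ |
| Read | $(i,\mathcal E[!g])\mapsto(i,\mathcal E[V])$ | $V\in\sigma(g,i)$ |

The store is
$$\sigma(g,i)=\begin{cases}\{V_g\} & \text{if } i<\pi(g),\\ \{V \mid \text{some } (i,\mathcal E[g:=V]) \text{ is reachable}\} & \text{otherwise.}\end{cases}$$
For a fixed $\pi$, the *reachable* states form the least set that contains $(0,M)$ and is closed under the rules. The module is *symbolically blamed* if some $(i,\mathcal E[\mathsf{blame}])$ is reachable for some $\pi$.

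### 3.3 Soundness and completeness

With threads, havoc is an actual context, because a race supplies nondeterministic choice:

```
flip() = new ℓ = ff in (fork (swap ℓ tt); !ℓ)
gen()  = use flip to build any skeleton, with u in place of •
u      = λv. if flip() gen() (hv v; halt)
hv     = λv. use flip to pick w ∈ procs(v), halting if there is none;
             hv (w gen())
HAVOC  = λm. repeat forever: fork (hv m)
```

In the typed reading, `gen`, `u` and `hv` are defined by recursion on types.

**Theorem 1 (Exactness).** *For a read/write module $M$, the following are equivalent:*

1. *some context blames $M$;*
2. *$M$ is symbolically blamed;*
3. *HAVOC blames $M$.*

Soundness follows from an invariant that assigns a reachable symbolic state to each active piece of known code. For completeness, each symbolic read gets its own copy of the writing thread, scheduled immediately before the read. See Appendix A.1.

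For $k=0$, the implication from (1) to (2) is the guarantee of Corollary 1 of [1], for our exact treatment of data and a larger class of contexts. Theorem 1 extends it to stateful modules and adds the converse.

## 4. Saturation and decidability

Even for a finitary module, $\sigma(g,i)$ can be infinite. Higher-order model checking summarizes a function by a finite table, but here the table would have to describe the closures that the function writes, and the closures that those write, without end. We isolate this difficulty in a small calculus.

### 4.1 From variables to channels

Take simple types $A::=o\mid A\to A$ and well-typed terms
$$P,N ::= x\mid\lambda x.P\mid P\,N\mid\mu x.P\mid P\oplus P ,$$
with $\oplus$ at type $o$ only. Head reduction is
$$(\lambda x.P)\,N\,\vec N\to P[N/x]\,\vec N,\qquad(\mu x.P)\,\vec N\to P[\mu x.P/x]\,\vec N,\qquad P_1\oplus P_2\to P_j .$$

A *channel system* has finitely many distinguished variables $c:A_c\to o$, its *channels*, and a closed start term $P_0:o$. Here *closed* means that only channels occur free. Channels come in dual pairs $c,\bar c$, and the argument types in a pair are $A$ and $A\to o$ for some $A$. For $N:A_c$ and $N':A_{\bar c}$, let $N\bowtie N'$ be whichever of $N\,N'$ and $N'\,N$ is well typed.

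The *derivable* terms form the least set that contains $P_0$ and is closed under head reduction and the following rule:

> **Join.** If $c\,N$ and $\bar c\,N'$ are derivable, so is $N\bowtie N'$.

A write will send its value on one channel, and a read will send its continuation on the dual.

**Lemma 1.** *From a finitary read/write module and a write order, one can compute a channel system with a channel* err *such that a state $(i,\mathcal E[\mathsf{blame}])$ is reachable if and only if a term $\mathsf{err}\,N$ is derivable.*

### 4.2 Typing what is sent

The *refinements* $\theta$ of a simple type are defined inductively. The only refinement of $o$ is $o$. An *atom* $\alpha$ of $A$ is $\theta$ or $\Box\theta$, where $\theta$ refines $A$. A refinement of $A\to A'$ is $X\to\theta$, where $X$ is a set of atoms of $A$ and $\theta$ refines $A'$. Each simple type has finitely many refinements.

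Read $P:o$ as "$P$ can reach the current goal", and $N:\Box\theta$ as "$N$ has type $\theta$ whatever the goal is".

An environment $\Gamma$ is a set of bindings $x:\alpha$, possibly several for each variable, and $\Gamma^\Box$ consists of its boxed bindings. We write $x:X$ for the bindings $x:\alpha$ with $\alpha\in X$. Similarly, $\Gamma\vdash N:X$ means that $\Gamma\vdash N:\alpha$ for all $\alpha\in X$. Derivations are finite, and bound variables are chosen fresh.

$$\frac{x:\theta\in\Gamma\ \text{ or }\ x:\Box\theta\in\Gamma}{\Gamma\vdash x:\theta}\ (\text{var})\qquad\frac{\Gamma^\Box\vdash P:\theta}{\Gamma\vdash P:\Box\theta}\ (\text{box})\qquad\frac{\Gamma\vdash P_j:o}{\Gamma\vdash P_1\oplus P_2:o}\ (\text{or})$$

$$\frac{\Gamma,x:X\vdash P:\theta}{\Gamma\vdash\lambda x.P:X\to\theta}\ (\text{abs})\qquad\frac{\Gamma\vdash P:X\to\theta\quad\Gamma\vdash N:X}{\Gamma\vdash P\,N:\theta}\ (\text{app})$$

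$$\frac{\Gamma\vdash\mu x.P:X\quad\Gamma,x:X\vdash P:\theta}{\Gamma\vdash\mu x.P:\theta}\ (\text{rec})$$

Typing is decidable. A derivation of a given judgment involves only subterms of its subject, finitely many variables, and atoms of their simple types. The derivable judgments are therefore a least fixed point in a finite set.

### 4.3 Decidability

A *fact* is a pair $(c,\tau)$, where $\tau$ is a set of refinements of $A_c$. It asserts that a single term with all these types is sent on $c$. Let $\Box\tau=\{\Box\theta\mid\theta\in\tau\}$.

Facts about $\bar c$ let us treat $c$ as an ordinary function. For a set $F$ of facts, define
$$\Delta(F)=\{\,c:\Box(X\to o)\ \mid\ x:X,\ y:\Box\tau\vdash x\bowtie y:o\ \text{ for some }(\bar c,\tau)\in F\,\}.$$
To discover a new fact, we make it the goal by adding one unboxed binding:
$$F_0=\varnothing,\qquad F_{j+1}=\{\,(c,\tau)\ \mid\ \Delta(F_j),\ c:(\Box\tau)\to o\ \vdash P_0:o\,\}.$$
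The operator is monotone and there are finitely many facts, so the sequence reaches a computable limit $F_\infty$.

**Theorem 2 (Saturation).** *In any channel system, a term $c\,N$ is derivable for some $N$ if and only if $(c,\varnothing)\in F_\infty$. This property is therefore decidable.*

A derivation may join unboundedly many runs of $P_0$. However, the channel occurrence that performs the last send descends from just one of them. Terms joined to that run from the side need only goal-independent types, which $F_\infty$ records. So one goal at a time suffices, and no type has to mention another goal. Appendix A.3 gives the proof.

**Theorem 3 (Decidability).** *Given a finitary read/write module, with an interface and variables of any types, it is decidable whether some well-typed context of §2 blames it.*

*Proof.* By Theorem 1, it suffices to decide symbolic blame. Apply Lemma 1 and Theorem 2 to each of the $k!$ write orders. ∎

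No procedure for this problem is elementary. Reachability for closed, nondeterministic, finitary call-by-value programs is already nonelementary [7], and an imported function of type $\mathsf B\to\mathsf B$ supplies the nondeterminism.

### 4.4 Limits

Standard encodings show that the hypotheses on contexts and state cannot simply be dropped.

**Proposition 4.** *Blame is undecidable for finitary modules of type $\mathsf B\to\mathsf B$ after any one of these changes:*

1. *contexts may not fork;*
2. *the module may use an atomic swap on one boolean variable;*
3. *the module may allocate boolean references dynamically.*

## 5. Related work

**Symbolic execution with contracts.** Havoc is due to Tobin-Hochstadt and Van Horn [1]. Their theorem also approximates returned values, while we treat properties of results only through contracts. Nguyễn, Tobin-Hochstadt and Van Horn [3] and You, Findler and Dimoulas [4] search for pure counterexamples. Ours use threads, so the completeness statements are incomparable. For pure contexts, reachability is undecidable already in finitary PCF [8].

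Nguyễn et al. [5] prove soundness for sequential stateful programs by remembering escaped values. They cover dynamically allocated module state, which we do not. Their terminating analysis is approximate.

**Trace semantics of libraries.** The closest exact semantics is that of Lin and Tzevelekos [6], whose libraries also have global variables of higher type. Their clients are sequential, and they obtain termination by bounding calls. Murawski and Tzevelekos [9] give traces for concurrent higher-order libraries in order to study linearisability. We know of no earlier exact decision procedure for recursive libraries with unrestricted higher-order global variables.

**Parameterized verification.** Safety of unboundedly many identical threads with non-atomic registers was studied by Hague [10], Esparza, Ganty and Majumdar [11], and La Torre, Muscholl and Walukiewicz [12]. Our Lemma 3 is their copycat argument, and write orders follow the first-write orders of Bertrand et al. [13]. Theorem 1 combines these ideas with havoc. The registers in these works take finitely many values, although [10–12] also allow a distinguished leader thread. Theorem 2 addresses the infinitely many values that arise when registers hold code.

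**Accumulating stores.** Joining written values is a standard sound abstraction, used in abstract machines [14] and in thread-modular analysis [15]. Amadio [16] studies a λ-calculus with accumulating regions, and stratifies the regions to ensure termination. Our variables are not stratified.

**Higher-order model checking.** Decidability without channels follows from Ong's theorem [17]. Our rules without $\Box$ are intersection types in the style of Kobayashi [18], and the rules for $\Box$ are those of S4, as in Davies and Pfenning [19]. The new steps are the saturation of §4.3 and the tracing argument that makes it complete. Kobayashi [20] shows how readily other effects, including exceptions that carry closures, make reachability undecidable.

## 6. Conclusion

For read/write modules, havoc with a phased, accumulating store predicts exactly the blame that concurrent contexts can cause. For finitary modules this prediction is decidable at every type, even though the sequential question is not.

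## References

1. S. Tobin-Hochstadt, D. Van Horn. Higher-order symbolic execution via contracts. OOPSLA 2012. arXiv:1103.1362.
2. R. B. Findler, M. Felleisen. Contracts for higher-order functions. ICFP 2002.
3. P. C. Nguyễn, S. Tobin-Hochstadt, D. Van Horn. Higher-order symbolic execution for contract verification and refutation. JFP, 2017.
4. S.-H. You, R. B. Findler, C. Dimoulas. Sound and complete concolic testing for higher-order functions. ESOP 2021.
5. P. C. Nguyễn, T. Gilray, S. Tobin-Hochstadt, D. Van Horn. Soft contract verification for higher-order stateful programs. POPL 2018.
6. Y.-Y. Lin, N. Tzevelekos. Symbolic execution game semantics. FSCD 2020.
7. T. Tsukada, N. Kobayashi. Complexity of model-checking call-by-value programs. FoSSaCS 2014.
8. C.-H. L. Ong, N. Tzevelekos. Functional reachability. LICS 2009.
9. A. S. Murawski, N. Tzevelekos. Higher-order linearisability. CONCUR 2017.
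10. M. Hague. Parameterised pushdown systems with non-atomic writes. FSTTCS 2011.
11. J. Esparza, P. Ganty, R. Majumdar. Parameterized verification of asynchronous shared-memory systems. CAV 2013.
12. S. La Torre, A. Muscholl, I. Walukiewicz. Safety of parametrized asynchronous shared-memory systems is almost always decidable. CONCUR 2015.
13. N. Bertrand, N. Markey, O. Sankur, N. Waldburger. Parameterized safety verification of round-based shared-memory systems. ICALP 2022.
14. D. Van Horn, M. Might. Abstracting abstract machines. ICFP 2010.
15. A. Miné. Static analysis of run-time errors in embedded real-time parallel C programs. LMCS, 2012.
16. R. M. Amadio. On stratified regions. APLAS 2009.
17. C.-H. L. Ong. On model-checking trees generated by higher-order recursion schemes. LICS 2006.
18. N. Kobayashi. Model checking higher-order programs. JACM, 2013.
19. R. Davies, F. Pfenning. A modal analysis of staged computation. JACM, 2001.
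20. N. Kobayashi. On decidable and undecidable extensions of simply typed lambda calculus. POPL 2025. arXiv:2411.06086.
21. G. D. Plotkin. Call-by-name, call-by-value and the λ-calculus. TCS, 1975.

## A. Proofs

### A.1 Exactness

Call a term or evaluation context *known* if all its constructs outside closed unknown abstractions and continuations are known. Call it *unknown* if all its constructs outside closed known abstractions and continuations are unknown.

Fix $\pi$ and a phase $i$, and call $\hat E$ reachable if $(i,\hat E)$ is. We define three notions by simultaneous induction. The first two apply to evaluation contexts as well as terms.

- **Approximation.** For known $E$, write $E\sqsubseteq\hat E$ if $\hat E$ is obtained by replacing some closed covered procedures in $E$ by $\bullet$, and no unknown abstraction or continuation remains.
- **Covering.** A closed known abstraction $W$ is *covered* if $W\sqsubseteq\hat W$ for an abstraction $\hat W$ such that every $\hat W\,U$ is reachable. A continuation $\mathsf{cont}\ \mathcal E$ is covered if $\mathcal E$ is a stack. Any other value or unknown term is covered if its outermost known abstractions and continuations are.
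- **Stacks.** A *stack* is a finite composition of *segments*. A segment is either a covered unknown evaluation context, or a known one $\mathcal E\sqsubseteq\hat{\mathcal E}$ such that every $\hat{\mathcal E}[U]$ is reachable.

A term is *live* if it is unknown and covered, or known and approximated by a reachable term. A thread is *predicted* if it has the form $\mathcal S[E]$ for a stack $\mathcal S$ and a live $E$.

We use four facts.

- **(F1)** All these notions persist when $i$ increases, by Tick.
- **(F2)** Substituting covered values preserves covering, and substituting related values preserves $\sqsubseteq$. This holds because the procedures that the definitions replace or inspect are closed.
- **(F3)** If $V$ is covered, then $V\sqsubseteq\mathrm{sk}(V)$.
- **(F4)** If $V\sqsubseteq\hat V$ and $\hat V$ is reachable, then $V$ is covered. Indeed, each $W\in\mathrm{procs}(V)$ is either replaced by $\bullet$, and hence covered, or approximated by an abstraction in $\mathrm{procs}(\hat V)$, to which Havoc applies.

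**Lemma 2.** *Take a finite execution of $C\,M$. Let $\pi$ list the variables in the order of their first writes, with unwritten variables last. In each configuration, let $i$ be the number of variables written so far. Then every thread is predicted, every cell holds a covered value, and every variable $g$ holds a value approximated by a member of $\sigma(g,i)$.*

*Proof.* Initially $M$ is covered by (F4), so $C\,M$ is live, and each $g$ holds $V_g$.

First we show:

> (∗) If $\mathcal S$ is a stack, $W$ a covered procedure and $V$ a covered value, then the successor of the thread $\mathcal S[W\,V]$ is predicted.

If $W$ is an unknown abstraction, the contractum is covered by (F2). If $W=\mathsf{cont}\ \mathcal E$, the successor is $\mathcal E[V]$, and $\mathcal E$ is a stack. If $W$ is a known abstraction, take $\hat W$ from the definition of covering. Then $\hat W\,\mathrm{sk}(V)$ is reachable, and so is its contractum. By (F2) and (F3), that contractum approximates the concrete one.

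Now let a predicted thread $\mathcal S[E]$ take a step. If $E$ is a value, it is covered, by definition or by (F4). Placing it in the innermost segment then gives a live term, using (F3) if the segment is known. Repeating this, we may assume $E=\mathcal E[R]$, where $R$ is the thread's redex.

*Case: $E$ is unknown.* Then $\mathcal E$ is a segment. Applications of procedures are handled by (∗). The continuation captured by callcc is covered, since $\mathcal S[\mathcal E]$ is a stack. Every other step only creates constants or halt, or moves covered terms among threads, pairs and cells.

*Case: $E$ is known,* with a reachable approximation $\hat{\mathcal E}[\hat R]$.

- Suppose $R=W\,V$ and $\hat R=\bullet\,\hat V$. Then $W$ is covered. Return shows that $\mathcal E$ is a segment. Escape and (F4) show that $V$ is covered. Apply (∗).
- Any other application, conditional or primitive is matched by Pure. This uses (F2) and the fact that related values have equal skeletons.
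- A fork is matched by the two instances of Fork.
- A read is matched by Read, using the invariant on variables.
- Suppose $R$ is $g:=V$ and $\hat R$ is $g:=\hat V$. If this is the first write to $g$, then $\pi(g)=i+1$, and we first pass to that phase by (F1). For every other variable $g'$ we have $\sigma(g',i)\subseteq\sigma(g',i+1)$, so its invariant persists. In the resulting phase, Write applies and $\hat V$ belongs to the store at $g$. ∎

Let $E^\circ$ be $E$ with `u` in place of $\bullet$. A thread *represents* $E$ if it is $\mathcal F[\mathsf{hv}\ E^\circ]$ for some evaluation context $\mathcal F$. The thread $E^\circ$ itself also represents $E$ when $E$ is halt or has the form $E';\mathsf{halt}$.

Reachability is witnessed by finite derivation trees. A Read with $\pi(g)\le i$ has two premises: the reading state, and a state of the same phase that is about to write the value. Every other step has one premise.

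**Lemma 3.** *Suppose $(i,E_1),\dots,(i,E_n)$ are reachable, with repetitions allowed. Then some execution of $\mathrm{HAVOC}\ M$ writes no variable with $\pi(g)>i$ and ends with $n$ distinct threads representing $E_1,\dots,E_n$.*

*Proof.* We use induction on the total size of the $n$ derivations. If all consist of the initial state alone, HAVOC forks $n$ threads. If all end in Tick, apply the induction hypothesis in phase $i-1$.

The initial state has phase $0$ and Tick produces a positive phase. So in every remaining case some derivation ends in another rule. Replace it by the derivations of its one or two premises, apply the induction hypothesis, and extend the execution as follows.

- For Pure or Write, run the corresponding thread for one step. Write ensures $\pi(g)\le i$.
- For Fork, run the thread for one step and keep the parent or the child.
- For Return, Escape or Havoc, run the code of `u` or `hv`, scheduling each `flip` to make the required choice. This touches only fresh cells.
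- For Read with $i<\pi(g)$, run the thread for one step. The variable still holds $V_g$.
- For Read with $\pi(g)\le i$, run the writer for one step and then the reader for one step.

The other representing threads do not move. ∎

**Proof of Theorem 1.** For (1)⇒(2), Lemma 2 shows that the thread at blame is predicted. Absorb segments as in its proof, so that the live term has blame in evaluation position. That term is known, and its reachable approximation has the form $\hat{\mathcal E}[\mathsf{blame}]$.

For (2)⇒(3), apply Lemma 3 with $n=1$. The implication (3)⇒(1) is immediate. ∎

### A.2 Translation to channels

**Proof of Lemma 1.** We use the call-by-value continuation-passing translation [21], with the phase as an extra argument.

Let $I$ be the type with $k+1$ arguments of type $o$ and result $o$. Represent each phase by the corresponding projection. For $p:I$, write $p\{i\mapsto Q_i\}$ for $p\,Q_0\cdots Q_k$. Put $\neg A=A\to I\to o$ and $\Omega=\mu x.x$. Translate types by
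$$\mathsf B^*=o\to o\to o,\qquad(S\times T)^*=(S^*\to T^*\to o)\to o,\qquad(S\to T)^*=S^*\to\neg\neg T^* .$$

For each variable $g:T$ and phase $j$, take dual channels $\mathsf{put}_{g,j}$ and $\mathsf{get}_{g,j}$ with argument types $T^*$ and $T^*\to o$. Add a channel err with argument type $o$, and an unused dual. Values $V$ and terms $E$ translate to $V^*$ and $[E]$:

```
x* = x      tt* = λx y. x      ff* = λx y. y
⟨V,W⟩*        = λs. s V* W*
(λ_f x.E)*    = μf. λx. [E]
(•_{S→T})*    = λv κ p. hv_S v p ⊕ ⨁_{U:T} κ U* p

hv_B          = λv p. Ω
hv_{S×T}      = λv p. v (λa b. hv_S a p ⊕ hv_T b p)
hv_{S→T}      = λw p. ⨁_{U:S} w U* hv_T p

[V]           = λκ. κ V*
[E₁ E₂]       = λκ. [E₁] (λf. [E₂] (λa. f a κ))
[if E E₁ E₂]  = λκ. [E] (λb p. b ([E₁] κ p) ([E₂] κ p))
[cons(E₁,E₂)] = λκ. [E₁] (λa. [E₂] (λb. κ (λs. s a b)))
[car(E)]      = λκ. [E] (λv p. v (λa b. κ a p))
[cdr(E)]      = λκ. [E] (λv p. v (λa b. κ b p))
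[halt]        = λκ p. Ω
[blame]       = λκ p. err Ω
[fork E]      = λκ p. κ tt* p ⊕ [E; halt] hv_B p
[!g]          = λκ p. p{i ↦ ⨁_{j≥i} get_{g,j} (λv. κ v j)}
[g := E]      = λκ. [E] (λv p. p{i ↦ ⨁_{j≥max(i,π(g))}
                                       (put_{g,j} v ⊕ κ tt* j)})
```

The sums are finite, since each finitary type has finitely many skeletons. The clauses for $\bullet$ and hv are by recursion on types. For $M:T$, the start term is the sum of $\mathsf{hv}_T\,M^*\,0$ and all terms $\mathsf{put}_{g,j}\,V_g^*$ with $j<\pi(g)$.

The translation commutes with substitution of values. It also assigns a continuation $\mathcal E^*$ to each evaluation context. The empty context gets hv at its type, and each frame gets the continuation displayed in its clause. For example, $(\mathcal E[W\,[\,]])^*=\lambda a.\,W^*\,a\,\mathcal E^*$.

Say that $[E]\,\mathcal E^*\,i$ *denotes* $(i,\mathcal E[E])$, and that $\mathcal E^*\,V^*\,i$ denotes $(i,\mathcal E[V])$. From a term denoting a state, head reduction deterministically finds the state's redex, or passes its value to hv. Apart from $\Omega$, the branches then lead to exactly the following terms:

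- terms denoting the successors by Pure, Return, Escape, Havoc or Fork;
- at blame, the term $\mathsf{err}\,\Omega$;
- at $(i,\mathcal E[g:=V])$, for each $j\ge\max(i,\pi(g))$, the term $\mathsf{put}_{g,j}\,V^*$ and a term denoting $(j,\mathcal E[\mathsf{tt}])$;
- at $(i,\mathcal E[!g])$, for each $j\ge i$, the term $\mathsf{get}_{g,j}(\lambda v.\,\mathcal E^*\,v\,j)$.

Joining the last term with $\mathsf{put}_{g,j}\,V^*$ gives, after one step, a term denoting $(j,\mathcal E[V])$.

By induction on reachability, for each reachable $(i,E)$ some derivable term denotes $(i',E)$ with $i'\le i$. Ticks are postponed to the next access, where we choose $j=i$. In a Read, the required put comes from the start term or from the writing premise.

Conversely, by induction on derivability, each derivable term lies on one of the reduction paths just described, starting from the start term, from such a join, or from a term denoting a reachable state. The same induction shows that each derivable $\mathsf{put}_{g,j}$ carries some $V^*$ with $V\in\sigma(g,j)$, and that each derivable $\mathsf{get}_{g,j}$ comes from a read reachable in phase $j$. Each Join is therefore an instance of Read, and a send on err arises only from a reachable state at blame. ∎

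### A.3 Saturation

Write $\Delta_j=\Delta(F_j)$. All its bindings are boxed, so $\Delta_j\vdash N:\theta$ is equivalent to $\Delta_j\vdash N:\Box\theta$.

**Lemma 4.**

(a) *Typing is preserved by adding bindings, by boxing unboxed bindings, and by deleting bindings of variables not free in the subject. If $\Gamma\vdash N:\Box\theta$, then $\Gamma\vdash N:\theta$ and $\Gamma^\Box\vdash N:\Box\theta$.*

(b) *Let $x$ be fresh for $\Gamma$ and $N$, and let $X=\{\beta\mid\Gamma\vdash N:\beta\}$. Then $\Gamma\vdash P[N/x]:\alpha$ if and only if $\Gamma,x:X\vdash P:\alpha$.*

(c) *If $P\to P'$ and $\Gamma\vdash P':o$, then $\Gamma\vdash P:o$.*

*Proof.* (a) The first sentence follows by induction on derivations. The second follows by inverting (box), since $\Gamma^{\Box\Box}=\Gamma^\Box\subseteq\Gamma$.

(b) From right to left, use induction on the derivation, for any $X$ with $\Gamma\vdash N:X$. Uses of (var) on $x$ are replaced by typings of $N$, unboxed by (a) if necessary. At (box), only the boxed atoms of $X$ remain, and by (a) the term $N$ has these under $\Gamma^\Box$. The other rules commute with substitution.

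From left to right, again use induction on the derivation. If $P=x$, then $\alpha\in X$, and (var) applies, followed by (box) if $\alpha$ is boxed. Otherwise the last rule also applies to $P$. Extending $\Gamma$ by a fresh bound variable does not change $X$, by (a), so only (box) needs an argument.

There, the induction hypothesis gives $\Gamma^\Box,x:X'\vdash P:\theta$, where $X'=\{\beta\mid\Gamma^\Box\vdash N:\beta\}$. If $\theta'$ or $\Box\theta'$ lies in $X'$, then $\Gamma^\Box\vdash N:\theta'$, so $\Box\theta'\in X$. By (a), $(\Gamma,x:X)^\Box\vdash P:\theta$, and (box) applies.

(c) For a choice step use (or). Otherwise invert (app) along the trailing arguments and apply (b) to the contractum. Type the redex by (abs) and (app), or by (rec), and reapply the arguments. ∎

**Lemma 5 (Facts have witnesses).** *If $(c,\tau)\in F_{j+1}$, then some $c\,N$ is derivable with $\Delta_j\vdash N:\tau$.*

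*Proof.* We use strong induction on $j$. Let $\Rightarrow$ extend head reduction by the steps $d\,N\Rightarrow N\bowtie N'$, for any channel $d$ and any derivable $\bar d\,N'$. Every term reached from $P_0$ by $\Rightarrow$ is derivable.

Interpret atoms as sets of closed terms of the underlying simple type:
$$\begin{aligned}
|o|&=\{P\mid P\Rightarrow^* c\,N\text{ for some }N\text{ with }\Delta_j\vdash N:\tau\},\\
|X\to\theta|&=\{P\mid P\,N\in|\theta|\text{ for all }N\in|X|\},\\
|\Box\theta|&=\{P\in|\theta|\ \mid\ \Delta_j\vdash P:\theta\},
\end{aligned}$$
where $|X|=\bigcap_{\alpha\in X}|\alpha|$.

*Claim 1.* Suppose $\Gamma\vdash P:\alpha$. Let $\gamma$ fix the channels and map the other variables to closed terms, with $\gamma(x)\in|\beta|$ for every binding $x:\beta$ in $\Gamma$, including bindings of channels. Then $P\gamma\in|\alpha|$.

We use induction on the derivation. The cases (var), (app) and (or) are immediate. For (abs) and (rec), extend $\gamma$ by the argument or by $(\mu x.P)\gamma$, respectively. Then use that a β- or μ-redex lies in $|\theta|$ whenever its contractum does.

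For (box), the premise is $\Gamma^\Box\vdash P:\theta$, and the induction hypothesis gives $P\gamma\in|\theta|$. Each binding $x:\Box\theta'$ in $\Gamma$ satisfies $\Delta_j\vdash\gamma(x):\Box\theta'$. If $x$ is a channel, this says that the binding belongs to $\Delta_j$. Lemma 4(a,b) now gives $\Delta_j\vdash P\gamma:\theta$.

*Claim 2.* For $l\le j$, every binding $d:\alpha$ in $\Delta_l$ satisfies $d\in|\alpha|$.

We use induction on $l$. The environment $\Delta_0$ is empty. For $l>0$, let $d:\Box(X\to o)$ come from $(\bar d,\tau')\in F_l$, so that
$$x:X,\ y:\Box\tau'\vdash x\bowtie y:o .$$
The outer induction hypothesis gives a derivable $\bar d\,N'$ with $\Delta_{l-1}\vdash N':\Box\tau'$. By the inner hypothesis and Claim 1, $N'\in|\Box\tau'|$. For any $N\in|X|$, Claim 1 then gives $N\bowtie N'\in|o|$, and hence $d\,N\in|o|$. Thus $d\in|X\to o|$. Also $\Delta_j\vdash d:X\to o$, since $\Delta_l\subseteq\Delta_j$. This proves Claim 2.

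Finally, $c\in|(\Box\tau)\to o|$ directly from the definitions. Apply Claim 1 to $\Delta_j,\ c:(\Box\tau)\to o\vdash P_0:o$. It gives $P_0\in|o|$, which proves the lemma. ∎

For the converse, introduce a fresh *marked* copy $c^\sharp$ of each channel. Let $P_0^\sharp$ be $P_0$ with every channel marked. Let $\Rightarrow_h$ extend head reduction by
$$d\,N\Rightarrow_h N\bowtie N'\qquad\text{and}\qquad d^\sharp N\Rightarrow_h N\bowtie N'$$
whenever $\bar d\,N'$ has a derivation of height less than $h$. In particular, $N'$ contains no marks.

**Lemma 6 (Tracing).** *Let $P$ have a derivation of height at most $h$, and choose an occurrence of a channel in $P$. Then $P_0^\sharp\Rightarrow_h^*P'$ for some $P'$ that equals $P$ up to marks and in which the chosen occurrence is marked.*

*Proof.* We use induction on the derivation. For $P_0$, take $P'=P_0^\sharp$.

If $P$ is obtained by a head step from $Q$, the chosen occurrence is a copy of an occurrence in $Q$. Apply the induction hypothesis to that occurrence and perform the same step on the marked term.

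If $P=N\bowtie N'$ is obtained by Join from $d\,N$ and $\bar d\,N'$, the occurrence lies in one of $N$ and $N'$. By symmetry, assume it lies in $N$. Apply the induction hypothesis to this occurrence in $d\,N$. Whether or not the head of the resulting term is marked, one $\Rightarrow_h$ step joins it with $N'$. ∎

**Lemma 7 (Witnesses give facts).** *Let $\Delta=\Delta(F_\infty)$. If $c\,N$ is derivable and $\Delta\vdash N:\tau$, then $(c,\tau)\in F_\infty$.*

*Proof.* We use strong induction on the height $h$ of the derivation of $c\,N$. Let $\Delta^\sharp$ be $\Delta$ with all channels marked, and put
$$\Gamma=\Delta,\ \Delta^\sharp,\ c^\sharp:(\Box\tau)\to o .$$

Apply Lemma 6 to the head of $c\,N$. It gives $P_0^\sharp\Rightarrow_h^*c^\sharp N_0$, where $N_0$ equals $N$ up to marks. In $\Gamma^\Box=\Delta,\Delta^\sharp$, each channel has the same bindings as its copy. Hence $\Gamma^\Box\vdash N_0:\tau$, and so $\Gamma\vdash c^\sharp N_0:o$.

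We propagate the type $o$ backwards along this reduction. Head steps are covered by Lemma 4(c). Consider a step from $d\,N_1$ or $d^\sharp N_1$ to $N_1\bowtie N_2$, where $\Gamma\vdash N_1\bowtie N_2:o$. Let $X_1$ and $X_2$ be the sets of all atoms of $N_1$ and $N_2$ under $\Gamma$. By Lemma 4(a,b),
$$x:X_1,\ y:X_2\vdash x\bowtie y:o .$$

The term $N_2$ has no marks, so its typings under $\Gamma$ already hold under $\Delta$. Put $\tau_2=\{\theta\mid\Delta\vdash N_2:\theta\}$. Every atom in $X_2$ is then $\theta$ or $\Box\theta$ for some $\theta\in\tau_2$. Lemma 4(a) gives
$$x:X_1,\ y:\Box\tau_2\vdash x\bowtie y:o .$$

Since $\bar d\,N_2$ has a derivation of height less than $h$, the induction hypothesis gives $(\bar d,\tau_2)\in F_\infty$. Thus $\Gamma$ binds both $d$ and $d^\sharp$ to $\Box(X_1\to o)$, and the source of the step has type $o$.

We conclude that $\Gamma\vdash P_0^\sharp:o$. Only marked channels occur in $P_0^\sharp$, so we may delete $\Delta$ and erase the marks. This gives $\Delta,\ c:(\Box\tau)\to o\vdash P_0:o$. Since $F_\infty$ is a fixed point, $(c,\tau)\in F_\infty$. ∎

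**Proof of Theorem 2.** Apply Lemmas 5 and 7 with $\tau=\varnothing$. ∎

### A.4 Limits

**Proof of Proposition 4.** For (1) and (2), we reduce from halting of two-counter machines. Represent each counter by a variable $g:\mathsf B\to\mathsf B$ with initial value $\lambda x.\mathsf{tt}$. Increment it by

```
let old = !g in g := λx. (g := old; ff)
```

The call `(!g) tt` returns tt if the counter is zero. Otherwise it decrements the counter and returns ff. A recursive function `run` implements the machine's finite control. Export

```
λx. if claim() (run(); blame) halt
```

where `claim` sets a boolean flag and reports whether it was clear. In (1), `claim` is a read followed by a write. In (2), it is an atomic swap. In both cases at most one call enters `run`, and no other code touches the counters. So the module can be blamed exactly when the machine halts.

For (3), Theorem 3.3 of [20] states that reachability of failure is undecidable for closed base-type programs of call-by-value Boolean PCF with boolean references. Given such a program $E$, represent unit by tt and failure by blame, and export $\lambda x.E$. Each call allocates its own references and calls no unknown code. So the module can be blamed exactly when $E$ fails. ∎
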